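# Incentivizing Precision in Peer-grading with an Order-Optimal Loss of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider peer-graders who choose their own bias and reliability, at no cost of effort, and who gain when their classmates score less. Chakraborty, Jindal and Nath showed that their mechanism PEQA makes bias irrelevant and makes utility increase with reliability, ex post, if each grader's competitive weights sum to at most one. With $K$ papers per grader and normal noise, however, its worst-case squared error is $\Omega(K)$ times that of an oracle that averages the reports using the true biases and reliabilities.

For known sub-Gaussian noise with a bounded density, and all sufficiently large $K$, we give a deterministic mechanism with both incentive properties for arbitrary nonnegative competitive weights and arbitrarily small grading rewards. Under any fixed cap $\delta\in(0,1)$ on the probability of regrading, its mean absolute error is within a constant factor of the oracle's root-mean-square error, and its squared error is within a factor $O(\log K)$ of the oracle's. Without a cap, the latter factor can be made $O(\log\log K)$. For normal noise, both orders are optimal among mechanisms that keep PEQA's reliability guarantee for every size of the reward.

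## 1 Introduction

Peer-grading lets a large class be evaluated with little work by the teaching staff. It also asks students to evaluate their competitors. An instructor therefore wants two things from a peer-grading mechanism: careful grading should be in each student's interest, and the reports should be combined into accurate scores.

Chakraborty, Jindal and Nath (2024), henceforth CJN, address the first goal. In their model, each student grades $K$ papers with a bias and a reliability (inverse variance) of her choice. Half of these papers are *probes*, whose true scores the staff know. Under-scored students obtain a regrade. A student's utility is her own total score minus a weighted sum of the others' totals.

The main theorem of CJN states that if each student's weights sum to at most one, their mechanism PEQA is *ex-post bias insensitive* (EPBI) and *ex-post reliability monotone* (EPRM). This holds for every weight $\alpha>0$ placed on grading performance.

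The two goals conflict. Accuracy calls for weighting reports by their inverse variances. But suppose that the other graders have under-scored a paper. A rival of its author then prefers to be ignored, and inverse-variance weights let her achieve this by grading badly. PEQA uses inverse standard deviations instead, and CJN single these out as the only weights for which a weighted average is EPRM for every $\alpha$. The resulting loss is about 20% in their simulations, but in the worst case it is a factor $\Omega(K)$ (Proposition 1).

How much of this loss do the incentives force? We answer this by going beyond weighted averages.

- The bound on competitiveness can be removed, for every noise law with a density and finite variance, by a simple class of rules (Theorem 1).
- For known sub-Gaussian noise with a bounded density and large $K$, a new mechanism, **P**eer **E**valuation with **M**ixture **A**ggregation (PEMA), is EPBI and EPRM for all nonnegative competitive weights and all $\alpha>0$. It replaces the linear loss by a logarithmic or doubly logarithmic one (Theorem 2).
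- For normal noise, no mechanism with PEQA's reliability guarantee improves the order of either loss (Theorem 3).

The table gives worst-case errors relative to the oracle, for normal noise and large $K$.

| Mechanism | Competitive weights | Regrading probability | Absolute error | Squared error |
|---|---|---|---|---|
| PEQA | sum at most 1 | $1/2$ | $\Omega(\sqrt K)$ | $\Omega(K)$ |
| PEMA | any nonnegative | at most a fixed $\delta\in(0,1)$ | $O(1)$ | $\Theta(\log K)$, optimal |
| PEMA | any nonnegative | not capped | $O(\sqrt{\log\log K})$ | $\Theta(\log\log K)$, optimal |

These results concern orders of growth. Our constants are large, and our threshold on $K$ is far above classroom values.

How does PEMA work? After regrading, a grader affects a rival's exam score only through the amount by which it exceeds the truth. We first construct a formula for the expected excess that falls with each grader's reliability, whatever the true score is. We then differentiate the formula to obtain a distribution of scores. A seed extracted from the probes selects one score from this distribution.

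### 1.1 Related Work

Three lines of research are relevant. The first aggregates peer reports by statistical inference (Piech et al., 2013; Zarkoob et al., 2023). The $\mathbf{PG}_1$ model of Piech et al. underlies our setting and supplies our accuracy benchmark.

The second studies incentives. Paying graders for agreement with staff grades is standard (de Alfaro et al., 2016; Zarkoob et al., 2019), and our performance score is of this kind. Cai et al. (2015) pay strategic data sources who have no stake in the estimate. The closest work is CJN, whose model and incentive properties we adopt. They note that their bound on the weights is needed only over a student's co-graders. We know of no earlier worst-case accuracy bounds under EPRM.

The third provides our tools. The rules in Theorem 1 invert a combined test statistic, as in the combination of confidence distributions (Singh et al., 2005). PEMA uses the method of mixtures (Robbins, 1970); Wang and Ramdas (2026) study a different way to obtain point estimates from such statistics. Our use of a monotone minimizer follows the idea of Lehmann's (1988) comparison of experiments. The seed is a jointly controlled lottery (Aumann and Maschler, 1995). The lower bound uses the second-moment method of signal detection (Ingster and Suslina, 2003). The proofs below do not rely on results from these works.

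## 2 Peer-grading Mechanism

### 2.1 Definition

Let $N$ index both the students and their papers, and let $G(j)$ be the set of graders of paper $j$, with $j\notin G(j)$. Fix an even $K\ge4$. As in CJN, every student grades $K/2$ probes and $K/2$ non-probes, and every non-probe has $K/2$ or $K/2+1$ graders.

A *mechanism* assigns a score $r_j$ to each paper and a performance score $t_i$ to each grader. A probe receives its true score $y_j$. For a non-probe, $r_j$ may be any measurable function of the true probe scores and of all reports made by members of $G(j)$. The performance scores may depend on anything the staff observe.

Student $j$ requests a regrade exactly when $r_j<y_j$, and then receives $y_j$. Writing $x^\pm=\max\{\pm x,0\}$, her final exam score is
$$g_j=y_j+(r_j-y_j)^+ .$$

### 2.2 Model of the True and Reported Scores

The true score of paper $j$, and the report of grader $i$ on it, are
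$$y_j=\mu+\frac{n_{0j}}{\sqrt\gamma},\qquad \tilde y^{(i)}_j=y_j+b_i+\frac{n_{ij}}{\sqrt{\tau_i}} .$$
Grader $i$ chooses her bias $b_i\in\mathbb R$ and reliability $\tau_i>0$, which apply to all her papers. The noise terms are independent draws from a law $\mathcal F$ with a density, mean $0$ and variance $1$. The designer knows $\mu$, $\gamma$ and $\mathcal F$.

We call $\mathcal F$ *regular* if there are constants $f_{\max},v\ge1$ such that its density is at most $f_{\max}$ and $\mathbb E e^{\theta n}\le e^{v\theta^2/2}$ for all real $\theta$. The normal law is regular. Throughout, $C$ and $K_0$ denote constants that depend only on $\mathcal F$, and $C$ may change from line to line.

### 2.3 Other primitives

Let $d_{i,1},\dots,d_{i,K/2}$ be the deviations $\tilde y_j^{(i)}-y_j$ on the probes of grader $i$. The *sample estimators* $\hat b_i,\hat\tau_i$, used by CJN, are their mean and the inverse of their unbiased sample variance.

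For $K\ge12$ we also use *split estimators*. With $\nu=\lfloor K/4\rfloor-2$, these are
$$\hat b_i=d_{i,1},\qquad \hat\tau_i=\frac{2\nu}{\sum_{l=1}^{\nu}(d_{i,2l+3}-d_{i,2l+4})^2},\qquad \zeta_i=F^*\!\left(\frac{d_{i,2}-d_{i,4}}{d_{i,3}-d_{i,4}}\right).$$
Here $F^*$ is the distribution function of the last ratio. It is continuous and depends only on $\mathcal F$. If a denominator vanishes, we set $\hat\tau_i=\gamma$ or $\zeta_i=0$, as appropriate.

Fix a non-probe $j$. We treat the prior as a grader with index $0$, setting $x_0=\mu$ and $\tau_0=\hat\tau_0=\gamma$. For $i\in G(j)$, let $x_i=\tilde y_j^{(i)}-\hat b_i$. Unless stated otherwise, sums over $k$ run over $G(j)\cup\{0\}$, which has at most $K$ elements. Put
$$s_k=\sqrt{\hat\tau_k},\qquad U=\sum_k s_k,\qquad V=\sum_k s_k^2,\qquad T_k(z)=s_k(x_k-z).$$
Note that $V\le U^2\le KV$. With $\rho_k=\sqrt{\hat\tau_k/\tau_k}$ and $Z_k=\sqrt{\tau_k}(x_k-y_j)$, we have
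$$s_k=\sqrt{\tau_k}\,\rho_k,\qquad T_k:=T_k(y_j)=\rho_kZ_k. \tag{1}$$

Almost surely, $\rho_i$, $Z_i$ and $\zeta_i$ are functions of grader $i$'s noise terms alone, and do not involve $b_i$ or $\tau_i$. With split estimators these three variables are independent, $Z_i$ is a difference of two independent draws from $\mathcal F$, and $\zeta_i$ is uniform on $[0,1]$.

## 3 Incentives and Design Desiderata

**Individual preferences.** Given competitive weights $w_{ik}\ge0$ and a performance weight $\alpha>0$, student $i$ has utility
$$u_i=g_i+\alpha t_i-\sum_{k\in N\setminus\{i\}}w_{ik}(g_k+\alpha t_k).$$

Let $\mathbb E_i$ denote expectation over $i$'s own noise terms, with all true scores and all other graders' reports held fixed. The next two definitions are due to CJN. We take them to include finiteness of $\mathbb E_i|g_k|$ and $\mathbb E_i|t_k|$ for all $i,k\in N$.

**Definition 1 (EPBI).** A mechanism is *ex-post bias insensitive* if $\mathbb E_iu_i$ does not depend on $b_i$, for every $i$, every $\tau_i$, all true scores and all reports of the others.

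**Definition 2 (EPRM).** A mechanism is *ex-post reliability monotone* if $\mathbb E_iu_i$ is strictly increasing in $\tau_i$, for every $i$, every $b_i$, all true scores and all reports of the others.

**Accuracy.** Let $\tau^*=\gamma+\sum_{i\in G(j)}\tau_i$. An oracle that removes the true biases, and weights the prior mean and the reports by their true reliabilities, has mean squared error $1/\tau^*$. For normal noise, the posterior of $y_j$ is normal with variance $1/\tau^*$, so no rule does better.

**Definition 3 (Error ratios and regrading rate).** For a mechanism, let
$$\mathrm{SE}=\sup\tau^*\,\mathbb E(r_j-y_j)^2,\qquad \mathrm{AE}=\sup\sqrt{\tau^*}\,\mathbb E|r_j-y_j|,\qquad \mathrm{RR}=\sup\mathbb P(r_j<y_j).$$
The suprema are over non-probes $j$ and all profiles of biases and reliabilities. Define $\mathrm{SE}^+$ like $\mathrm{SE}$, with the final score $g_j$ in place of $r_j$. Thus $\mathrm{SE}^+\le\mathrm{SE}$.

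The regrading rate measures the work returned to the staff. PEQA assigns $r_j=\sum_ks_kx_k/U$, using the sample estimators.

**Proposition 1.** *For normal noise, PEQA has $\mathrm{SE}\ge K/2$, $\mathrm{SE}^+\ge K/4$, $\mathrm{AE}\ge\sqrt{K/\pi}$ and $\mathrm{RR}=1/2$.*

## 4 The PEMA mechanism

Let $\mathcal F$ be regular. PEMA has one parameter $\eta\in[1/K,K]$, which controls how generous the scores are. Set
$$\kappa=K^{-2},\qquad \Lambda=2+\sqrt{(\log(1/\eta))^+},\qquad \bar\rho=12f_{\max},\qquad c=2v\bar\rho^{\,2}.$$

For $\lambda\ge0$, write $\theta_k=\lambda s_k+\kappa$, and define
$$\ell(\lambda,z)=\exp\Big(\sum_k\big(\theta_kT_k(z)-c\theta_k^2\big)\Big),\qquad \Gamma(z)=\eta\int_0^{\Lambda/\sqrt V}\ell(\lambda,z)\,d\lambda .$$
The function
$$-\Gamma'(z)=\eta\int_0^{\Lambda/\sqrt V}(\lambda V+\kappa U)\,\ell(\lambda,z)\,d\lambda \tag{2}$$
decreases strictly from $\infty$ to $0$. Next, let
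$$\psi_*(x)=\kappa x+\Lambda\log(1+e^x),\qquad \Psi(z)=\sum_k\psi_*(T_k(z)).$$
The function $\Psi$ decreases strictly from $\infty$ to $-\infty$. Hence
$$S_1(z)=\min\{1,-\Gamma'(z)\},\qquad S_2(z)=(1+\Psi(z)^-)^{-3}$$
are continuous survival functions.

> **Algorithm 1: PEMA**
>
> 1. Compute the split estimators $\hat b_i,\hat\tau_i,\zeta_i$ of every grader.
> 2. For each non-probe $j$, form $S=(1-K^{-8})S_1+K^{-8}S_2$. Let $\zeta$ be the fractional part of $\sum_{i\in G(j)}\zeta_i$.
> 3. Assign $r_j=\inf\{z:S(z)\le\zeta\}$. If $\zeta=0$, assign $r_j=\mu$.
> 4. Handle the regrading requests.
> 5. Give grader $i$ the performance score $t_i=\hat\tau_i/(\gamma+\hat\tau_i)$.

The mechanism is a deterministic function of the reports and the probe scores. It needs no information about the weights $w_{ik}$.

## 5 Properties of PEMA

We begin with a simpler class of rules, which contains PEQA's score-assignment rule. Let $\psi$ be continuous and strictly increasing, with $\psi(0)=0$. The *$\psi$-mechanism* assigns to a non-probe the unique solution $r_j$ of
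$$\sum_k\psi(T_k(r_j))=0,$$
and uses the performance score of Algorithm 1. The choice $\psi(x)=x$ gives PEQA's exam scores.

**Theorem 1.** *For every $\mathcal F$, with sample estimators ($K\ge4$) or split estimators ($K\ge12$), every $\psi$-mechanism is EPBI and EPRM for all $w_{ik}\ge0$ and all $\alpha>0$. If $\mathcal F$ is regular and $K\ge K_0$, then $\psi(x)=x|x|$ with split estimators gives $\mathrm{SE}\le C\sqrt K$.*

The bound on competitiveness disappears for an elementary reason: a grader can no longer affect her co-graders' performance scores. Our main result lowers the error much further.

**Theorem 2.** *Let $\mathcal F$ be regular, $K\ge K_0$ and $\eta\in[1/K,K]$. Then PEMA is EPBI and EPRM for all $w_{ik}\ge0$ and all $\alpha>0$. Moreover,*
$$\mathrm{SE}\le C(\Lambda^2+\eta\log K),\qquad \mathrm{AE}\le C(\Lambda+\eta),$$
*and $\mathrm{RR}\le K^{-8}+C/\log\eta$ if $\eta>1$. In particular:*

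*(a) For each $\delta\in(0,1)$, some $\eta$ independent of $K$ gives $\mathrm{RR}\le\delta$, $\mathrm{AE}=O(1)$ and $\mathrm{SE}=O(\log K)$ for all large $K$. The constants and the threshold on $K$ depend on $\mathcal F$ and $\delta$.*

*(b) The choice $\eta=1/\log K$ gives $\mathrm{SE}\le C\log\log K$.*

We describe the ideas here and give the proofs in the Appendix. Under $S_1$, the expected excess over a true score $y$ is
$$\int_y^\infty S_1(z)\,dz=\min_{a\ge0}\{a+\Gamma(y+a)\}. \tag{3}$$
Three features of the construction matter.

- **The penalty $c\theta_k^2$.** It offsets the extra variation that a grader introduces as her weight grows. The minimizer in (3) is monotone in her noise, so this comparison survives the minimization.
- **The offset $\kappa$.** Without it, $S_1$ would have a tail of order $z^{-2}$ and infinite variance. The offset cuts this tail off within about $K^2$ standard errors, leaving a squared error of order $\log K$.
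- **The component $S_2$.** The penalty may be too small when a grader's reliability is badly overestimated. This event has exponentially small probability, and $S_2$ supplies a strict incentive that outweighs it, whatever the others report.

## 6 The Unavoidable Loss of Accuracy

The next result assumes only the reliability guarantee that CJN state for PEQA. It does not assume bias insensitivity, or any particular estimators or performance scores.

**Theorem 3.** *Let the noise be normal, let $K\ge8$, and put $h=\lfloor\sqrt{K/2}\rfloor$. Suppose a mechanism is EPRM for every $\alpha>0$ and all nonnegative weights with $\sum_{k\in N\setminus\{i\}}w_{ik}\le1$ for each $i$. Then*
$$\mathrm{SE}\ge\mathrm{SE}^+\ge\frac{(1-\mathrm{RR})^3}{40}\log h\qquad\text{and}\qquad \mathrm{SE}\ge\frac1{22}\log\log h .$$

For normal noise, the smallest achievable $\mathrm{SE}$ is therefore $\Theta(\log K)$ under any fixed cap $\delta\in(0,1)$ on the regrading rate, and $\Theta(\log\log K)$ without a cap.

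To see why, suppose that a small group of reliable graders happens to under-score a paper by $A$ standard errors. If about $A^2$ times as many graders became reliable, the mistake would be hidden among their reports. The expected excess would then be of order at least $1/A$, in the original units. By EPRM, the excess must be at least this large while the additional graders are still unreliable. Integrating $1/A$ gives the logarithm.

## 7 Conclusion

Ex-post bias insensitivity and reliability monotonicity need no bound on competitiveness. For regular noise and large $K$, they are also compatible with a constant-factor loss in absolute error and a logarithmic loss in squared error, at any fixed regrading cap. For normal noise the logarithm is necessary if the reward for grading may be arbitrarily small.

We have kept the strategy space of CJN's main theorem, in which a grader chooses only a bias and a reliability, at no cost. We do not extend their separate result on costly effort, which uses their marginal-contribution performance score. Finding good constants for small $K$ remains open.

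## References

- R. J. Aumann and M. Maschler (1995). *Repeated Games with Incomplete Information*. MIT Press.
- Y. Cai, C. Daskalakis and C. Papadimitriou (2015). Optimum statistical estimation with strategic data sources. *COLT*.
- A. Chakraborty, J. Jindal and S. Nath (2024). Removing bias and incentivizing precision in peer-grading. *Journal of Artificial Intelligence Research* 79, 1001–1046. We follow the statements in arXiv:1807.11657.
- L. de Alfaro, M. Shavlovsky and V. Polychronopoulos (2016). Incentives for truthful peer grading. arXiv:1604.03178.
- Yu. I. Ingster and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- E. L. Lehmann (1988). Comparing location experiments. *Annals of Statistics* 16.
- C. Piech, J. Huang, Z. Chen, C. Do, A. Ng and D. Koller (2013). Tuned models of peer assessment in MOOCs. *EDM*.
- H. Robbins (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41.
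- K. Singh, M. Xie and W. E. Strawderman (2005). Combining information from independent sources through confidence distributions. *Annals of Statistics* 33.
- H. Wang and A. Ramdas (2026). M-estimation with e-statistics. arXiv:2605.30485.
- H. Zarkoob, G. d'Eon, L. Podina and K. Leyton-Brown (2023). Better peer grading through Bayesian inference. *AAAI*.
- H. Zarkoob, H. Fu and K. Leyton-Brown (2019). Report-sensitive spot-checking in peer-grading systems. arXiv:1906.05884.

## Appendix A: Omitted Proofs

When a non-probe $j$ is fixed, we write $y=y_j$, $r=r_j$ and $m=|G(j)|$.

### A.1 Proof of Proposition 1

Under PEQA, $r-y=\sum_kT_k/U$. For normal samples, the sample mean and sample variance are independent. Given the $\rho_k$, the sum $\sum_kT_k$ is therefore centered normal, with variance at least
$$\sum_{i\in G(j)}\rho_i^2\ge\frac1m\Big(\sum_{i\in G(j)}\rho_i\Big)^2 .$$
In particular, $\mathrm{RR}=1/2$. Since $\mathbb E\rho_i^{-2}=1$, Jensen's inequality gives $\mathbb E\rho_i\ge1$. Thus $\sum_kT_k$ is symmetric, has second moment at least $m$, and has mean absolute value at least $\sqrt{2m/\pi}$.

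Hold the noise fixed and let $\tau_i\to0$ for all $i\in G(j)$. By (1), $\sqrt{\tau^*}(r-y)\to\sum_kT_k$. Fatou's lemma and $m\ge K/2$ give the three lower bounds. ∎

### A.2 Moments of the split estimators

Define
$$\Delta=\frac{\tau^*}{V},\qquad X=\sum_k\sqrt{\tau_k/\tau^*}\,\rho_k^2Z_k,\qquad Q=\frac1K\sum_kT_k^2 .$$

**Lemma 1.** *Let $\mathcal F$ be regular and $K\ge K_0$. With split estimators, for every grader $i$ and every profile,*
$$\mathbb E[\rho_i^8;\ \rho_i>\bar\rho]\le C2^{-\nu},\qquad \mathbb E[\rho_i;\ \rho_i\le\bar\rho]\ge\tfrac12 .$$
*Moreover, $\mathbb ET_k^8$, $\mathbb E\Delta^4$, $\mathbb EX^4$ and $\mathbb EQ^4$ are at most $C$.*

*Proof.* The variable $\rho_i^{-2}$ is the average of the squares of $\nu$ independent copies of $(n-n')/\sqrt2$, where $n,n'$ are independent draws from $\mathcal F$. Each copy has density at most $\sqrt2f_{\max}$. A ball of radius $\sqrt\nu$ in $\mathbb R^\nu$ has volume at most $(2\pi e)^{\nu/2}$. Hence
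$$\mathbb P(\rho_i\ge x)\le\big(\sqrt{4\pi e}\,f_{\max}/x\big)^\nu\le2^{-\nu}(\bar\rho/x)^\nu .$$
Integration gives the first claim for $\nu\ge16$, and so $\mathbb E\rho_i^8\le C$. Since $\mathbb E\rho_i^{-2}=1$, we have $\mathbb E\rho_i\ge1$, and the second claim follows for large $K$.

Convexity gives $\mathbb E\rho_i^{-8}\le C$, as well as
$$\Delta^4\le\sum_k\frac{\tau_k}{\tau^*}\rho_k^{-8},\qquad Q^4\le\frac1K\sum_kT_k^8 .$$
Independence of $\rho_k$ and $Z_k$ bounds $\mathbb ET_k^8$. Finally, the summands of $X$ are independent and centered, so $\mathbb EX^4\le3\max_k\mathbb E[\rho_k^8Z_k^4]\le C$. ∎

### A.3 Proof of Theorem 1

**Step 1: Reduction to the expected excess.** By (1), with the noise fixed, no score depends on $b_i$. This gives EPBI. The score $t_i$ is bounded and almost surely strictly increasing in $\tau_i$. Grader $i$ has no effect on $g_i$ or on anyone else's performance score. So EPRM follows, for all nonnegative weights and all $\alpha>0$, once we show that
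$$\mathbb E_i(r_j-y_j)^+\text{ is finite and nonincreasing in }\tau_i\text{, for every non-probe }j\text{ with }i\in G(j). \tag{4}$$

**Step 2: Property (4) holds.** The score $r$ lies between $\min_kx_k$ and $\max_kx_k$, so it is integrable. The error $a=r-y$ solves
$$\sum_k\psi(T_k-s_ka)=0 .$$
With the noise fixed, raising $\tau_i$ raises $s_i$ and leaves every $T_k$ unchanged. If $\sum_k\psi(T_k)\le0$, then $a\le0$ for every $s_i$. Otherwise $a>0$, and raising $s_i$ makes the left side negative at the old root, so the root falls. In both cases $a^+$ is nonincreasing.

**Step 3: Accuracy.** For $\psi(x)=x|x|$ we have $|\psi(x)-\psi(x')|\ge(x-x')^2/2$. The differences $\psi(T_k)-\psi(T_k-s_ka)$ all have the sign of $a$. Therefore $Va^2/2\le|\sum_k\psi(T_k)|$.

The $T_k$ are independent, and all except possibly $T_0$ are symmetric. Hence $\mathbb E(\sum_k\psi(T_k))^2=\sum_k\mathbb ET_k^4\le CK$. By Cauchy–Schwarz and Lemma 1,
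$$\tau^*\mathbb Ea^2\le2\,\mathbb E\Big[\Delta\Big|\sum_k\psi(T_k)\Big|\Big]\le C\sqrt K. \qquad∎$$

### A.4 Proof of Theorem 2

Take $K_0$ large enough that Lemma 1 applies and $\Lambda+1\le K$. Then
$$\kappa\le\psi_*'\le K,\qquad \psi_*(x)\ge\kappa x+\Lambda x^+,\qquad |\psi_*(x)|\le K(1+|x|). \tag{5}$$
Steps 1–4 prove the incentive properties, and Steps 5–7 prove the bounds.

**Step 1: Reduction to a derivative.** Step 1 of A.3 applies to PEMA, because $\zeta_i$ does not involve $b_i$ either. It remains to prove (4).

Fix $i\in G(j)$, the true scores and the others' reports. Write $p=\sqrt{\tau_i}$, $\rho=\rho_i$, $Z=Z_i$, $s=p\rho$ and $T=\rho Z$. Let $\Psi=\Psi(y)$. Given $(\rho,Z)$, the variable $\zeta_i$ is uniform, and hence so is $\zeta$. Thus $r$ has conditional survival function $S$, and
$$\mathbb E_i(r-y)^+=\mathbb E_i\big[(1-K^{-8})H_1+K^{-8}H_2\big],\qquad H_l=\int_y^\infty S_l(z)\,dz .$$
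We regard $H_1$ and $H_2$ as functions of $(s,T)$.

Let $z^*$ solve $-\Gamma'(z^*)=1$, and put $a^*=(z^*-y)^+$. Since $\Gamma(\infty)=0$, we have $H_1=a^*+\Gamma(y+a^*)$. Strict convexity of $\Gamma$ gives (3), with unique minimizer $a^*$. Taking $a=\max_k(x_k-y)^+$ in (3) shows that
$$H_1\le\max_k(x_k-y)^++\eta\Lambda/\sqrt\gamma .$$

Let $\xi\ge0$ be an auxiliary independent variable with $\mathbb P(\xi>x)=(1+x)^{-3}$. Let $a_\xi$ solve
$$\sum_k\psi_*(T_k-s_ka_\xi)+\xi=0 .$$
Then $y+a_\xi$ has survival function $S_2$, so $H_2=\mathbb E_\xi a_\xi^+$. The sign of $a_\xi$ is that of $\Psi+\xi$, which does not depend on $s$. By (5),
$$\frac{|\Psi+\xi|}{KU}\le|a_\xi|\le\frac{|\Psi+\xi|}{\kappa U}. \tag{6}$$
In particular, both $H_1$ and $H_2$ are integrable.

We will show that, for every $p>0$,
$$(1-K^{-8})\,\mathbb E_i[\rho\,\partial_sH_1]+K^{-8}\,\mathbb E_i[\rho\,\partial_sH_2]\le0. \tag{7}$$
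The estimates below also give $\rho\,\partial_sH_1\le\rho T^+/\gamma$ and $\partial_sH_2\le0$. These integrable upper bounds allow us to integrate (7) over $p$ by Fubini's theorem, which proves (4).

**Step 2: For fixed $\rho\le\bar\rho$, we have $\mathbb E_Z\,\partial_sH_1\le0$.** The minimizer $a^*$ is continuous in $s$. By the envelope theorem, $\partial_sH_1$ is the derivative of $\Gamma(y+a)$ in $s$, with $T$ and $a=a^*$ held fixed.

The upper limit $\Lambda/\sqrt V$ decreases in $s$, so its contribution is negative. The only term in $\log\ell(\lambda,y+a)$ that involves $s$ is $\theta_i(T-sa)-c\theta_i^2$. For $a\ge0$, its derivative is
$$\lambda(T-sa)-\theta_ia-2c\lambda\theta_i\le\lambda(T-2c\theta_i).$$
Thus, for every $\rho$,
$$\partial_sH_1\le\eta\int_0^{\Lambda/\sqrt V}\lambda\,(T-2c\theta_i)\,\ell(\lambda,y+a^*)\,d\lambda. \tag{8}$$

Now fix $\rho\le\bar\rho$ and $\lambda$. Write $\ell(\lambda,y+a)=e^{\theta_iT}\chi(a)$, where $\chi$ is positive, decreasing and free of $T$. By (2), $-\Gamma'(y+a)$ increases in $T$, so $a^*=a^*(T)$ is nondecreasing. Considering the two signs of $T-2c\theta_i$ separately, we obtain
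$$(T-2c\theta_i)\,e^{\theta_iT}\chi(a^*(T))\le(T-2c\theta_i)\,e^{\theta_iT}\chi(a^*(2c\theta_i)). \tag{9}$$

The function $\varphi(\theta)=\log\mathbb E_Ze^{\theta T}$ is convex and satisfies $0\le\varphi(\theta)\le v\rho^2\theta^2$. Hence, for $\theta>0$,
$$\varphi'(\theta)\le\frac{\varphi(2\theta)-\varphi(\theta)}{\theta}\le4v\rho^2\theta\le2c\theta .$$
This says that $\mathbb E_Z[(T-2c\theta)e^{\theta T}]\le0$. So the right side of (9) has nonpositive mean, and (8) gives the claim.

**Step 3: The event $\rho>\bar\rho$ contributes little.** Define
$$\Psi_{-i}=\sum_{k\ne i}\psi_*(T_k),\qquad \beta=(1+\Psi_{-i}^-)^{-2},\qquad \bar V=\sum_{k\ne i}s_k^2+p^2\bar\rho^{\,2}.$$
These do not depend on $i$'s noise. Since $-\Gamma'(y+a^*)=S_1(y)$, equations (2) and (8) give
$$\partial_sH_1\le T^+S_1(y)/V .$$

In the range of integration, $\lambda s_k\le\Lambda$. By (5), $\theta_kT_k\le\psi_*(T_k)$, so $\ell(\lambda,y)\le e^\Psi$. As $\kappa U\le\sqrt V$, equation (2) yields $-\Gamma'(y)\le\eta\Lambda(\Lambda+1)e^\Psi\le K^3e^\Psi$. Together with $S_1\le1$, this gives
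$$S_1(y)\le K^3e^{-\Psi^-}\le2K^3(1+\Psi^-)^{-2}.$$
Also,
$$1+\Psi_{-i}^-\le(1+\Psi^-)(1+|\psi_*(T)|)\le2K(1+|T|)(1+\Psi^-).$$
It follows that $\partial_sH_1\le8K^5(1+|T|)^3\beta/V$.

When $\rho>\bar\rho$, we have $V\ge\bar V$ and $\rho(1+|T|)^3\le\rho^8(1+|Z|)^3$. Step 2 and Lemma 1 now give
$$\mathbb E_i[\rho\,\partial_sH_1]\le CK^52^{-\nu}\,\beta/\bar V. \tag{10}$$

**Step 4: The second component outweighs (10).** Implicit differentiation gives
$$\partial_sa_\xi=-a_\xi\,\frac{\psi_*'(T-sa_\xi)}{\sum_ks_k\psi_*'(T_k-s_ka_\xi)} .$$
Its absolute value is at most $|a_\xi|/s$, so (6) lets us differentiate under $\mathbb E_\xi$. By (5), (6) and $U^2\le KV$,
$$\partial_sH_2\le-\frac{\kappa\,\mathbb E_\xi(\Psi+\xi)^+}{K^2U^2}\le-\frac{\mathbb E_\xi(\Psi+\xi)^+}{K^5V}.$$

We have $\Psi\ge\Psi_{-i}+\kappa\rho Z$ and $\mathbb EZ=0$. For each $\rho$, Jensen's inequality gives
$$\mathbb E_{Z,\xi}(\Psi+\xi)^+\ge\mathbb E_\xi(\xi-\Psi_{-i}^-)^+=\beta/2 .$$
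When $\rho\le\bar\rho$, we have $V\le\bar V$. Keeping only this event and using Lemma 1,
$$\mathbb E_i[\rho\,\partial_sH_2]\le-\frac{\beta}{4K^5\bar V}.$$

The left side of (7) is therefore at most
$$\Big(CK^52^{-\nu}-\tfrac14K^{-13}\Big)\frac{\beta}{\bar V}.$$
Since $\nu=\lfloor K/4\rfloor-2$, this is negative for $K\ge K_0$. This proves EPRM.

**Step 5: The law of the score under $S_1$.** We now take expectations over all the noise. Given $y$ and all $(x_k,s_k)$, the score has survival function $S$. We may therefore bound the errors under $S_1$ and $S_2$ separately. In this step and the next, $r$ is drawn from $S_1$.

Put
$$\bar x=\frac{\sum_ks_k^2x_k}{V},\qquad W=\sqrt V(r-\bar x),\qquad \omega=\frac{\kappa U}{\sqrt V}\in[\kappa,1],\qquad D=\kappa\sum_kT_k(\bar x).$$
By (1),
$$\sqrt{\tau^*}(r-y)=\Delta X+\sqrt\Delta\,W. \tag{11}$$
The point $\bar x$ minimizes $\sum_kT_k(z)^2$. Hence $D^2\le\kappa^2K\sum_kT_k^2=\kappa Q$.

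In (2), substitute $z=\bar x+x/\sqrt V$ and $l=\lambda\sqrt V+\omega$. Since $\sum_ks_kT_k(\bar x)=0$,
$$\sum_k\theta_kT_k(z)=D-lx,\qquad \sum_k\theta_k^2=l^2+\kappa^2(m+1)-\omega^2 .$$
By Cauchy–Schwarz, $c':=c(\kappa^2(m+1)-\omega^2)$ lies in $[0,c]$. So $W$ has conditional survival function $\min\{1,L(x)\}$, where
$$L(x)=\eta\,e^{D-c'}\int_\omega^{\omega+\Lambda}l\,e^{-lx-cl^2}\,dl. \tag{12}$$

**Step 6: Errors and regrading under $S_1$.** Since $D-\kappa Q\le D-D^2\le1/4$, for $x\ge0$ we have
$$L(Q+x)\le2\eta\int_\kappa^\infty l\,e^{-lx-cl^2}\,dl .$$
Integrate this against $dx$ and against $2x\,dx$. Conditionally on $y$ and all $(x_k,s_k)$,
$$\mathbb E(W-Q)^+\le C\eta,\qquad \mathbb E\big((W-Q)^+\big)^2\le4\eta\int_\kappa^\infty e^{-cl^2}\frac{dl}{l}\le C\eta\log K. \tag{13}$$

Restricting (12) to $l\in[\Lambda-1,\Lambda]$ gives, for $x\ge0$,
$$L(-x)\ge\eta\exp\big((\Lambda-1)x-|D|-c-c\Lambda^2\big).$$
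We have $\log(1/\eta)\le\Lambda^2$ and $\Lambda-1\ge\Lambda/2\ge1$. So $L(-x)\ge1$ at $x=C\Lambda+|D|$, which means that $W\ge-C\Lambda-|D|$ almost surely. As $|D|\le1+Q$,
$$|W|\le C\Lambda+2Q+(W-Q)^+ .$$
Combining this with (11), (13), Lemma 1 and Cauchy–Schwarz gives
$$\tau^*\mathbb E(r-y)^2\le C(\Lambda^2+\eta\log K),\qquad \sqrt{\tau^*}\,\mathbb E|r-y|\le C(\Lambda+\eta).$$

For regrading, let $Y=\sqrt\Delta\,|X|$. Restricting (12) to $l\in[1,2]$ gives $L(Y)\ge\eta e^{-|D|-5c-2Y}$. If this is at least $1$, then $W>Y$ almost surely, and $r>y$ by (11). For $\eta>1$, Markov's inequality and Lemma 1 thus give
$$\mathbb P(r<y)\le\mathbb P(|D|+5c+2Y>\log\eta)\le C/\log\eta .$$

**Step 7: The contribution of $S_2$.** By (5), $|\Psi|\le K^2(1+\sqrt Q)$. Also $\mathbb E\xi^2=1$ and $U^2\ge V$. Hence (6) gives
$$\tau^*\mathbb Ea_\xi^2\le CK^8\,\mathbb E[\Delta(1+Q)]\le CK^8 .$$
This component has weight $K^{-8}$. It adds at most $C$ to $\mathrm{SE}$ and to $\mathrm{AE}$, and at most $K^{-8}$ to $\mathrm{RR}$. This proves the general bounds.

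For (a), take $\eta=e^{2C/\delta}$, with $C$ from the bound on $\mathrm{RR}$, and take $K\ge\max\{K_0,\eta,2/\delta\}$. For (b), note that $\eta=1/\log K$ gives $\Lambda^2\le C\log\log K$. ∎

### A.5 Proof of Theorem 3

**Step 1: Property (4) is necessary.** Fix a non-probe $j$ and $i\in G(j)$. Take $w_{ij}=1$ and all other weights zero, so that
$$u_i=g_i-g_j+\alpha(t_i-t_j).$$
The term $g_i$ does not depend on $i$'s reports, since $i\notin G(i)$. Comparing two reliabilities and letting $\alpha\to0$ gives (4).

For the first bound, let $q=1-\mathrm{RR}$ and $R=\mathrm{SE}^+$. We may assume $q>0$ and $R<\infty$. Fix $0<\varepsilon\le1/(m+1)$, and choose the unit of score so that $\gamma=\varepsilon$. A change of unit preserves $q$, $R$ and (4). Set all biases to zero.

For $J\subseteq G(j)$, let $P_J$ be the joint law of the true scores and reports when the graders in $J$ have reliability $1$ and all others have reliability $\varepsilon$. For $I\subseteq J$ and $0<a\le1$, let $P_J^{I,a}$ be the same law, except that the reports of $I$ on paper $j$ are lowered by $a$. Write $E_J$ and $E_J^{I,a}$ for the corresponding expectations.

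Raise the reliabilities of the graders in $J\setminus I$ one at a time. Property (4) holds for all reports of the others, including the lowered ones. Therefore
$$E_I^{I,a}(r-y)^+\ge E_J^{I,a}(r-y)^+ . \tag{14}$$

**Step 2: The left side of (14) is nearly a tail expectation under $P_I$.** Under $P_I^{I,a}$, put $y'=y-a$. The reports of $I$ on paper $j$ have standard normal errors around $y'$. The prior deviation $y'-\mu$, and the errors of the other reports around $y'$, are normal with variance $1/\varepsilon$ and mean $\pm a$. All these variables are independent, and the data on other papers are unchanged.

The joint law of $y'$ and the inputs of $r$ therefore has $\chi^2$-divergence at most $e^{(m+1)\varepsilon}-1$ from the joint law of $y$ and these inputs under $P_I$. Also $E_I((r-y)^+)^2\le R/|I|$. For $|I|=h$, Cauchy–Schwarz gives
$$E_I^{I,a}(r-y)^+\le E_I(r-y-a)^++\sqrt{(e^{(m+1)\varepsilon}-1)R/h}. \tag{15}$$

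**Step 3: The right side of (14) is large on average.** Choose $h$ disjoint blocks of $h$ graders in $G(j)$. Let
$$a\in\Big[\frac{q}{10\sqrt h},\ \frac q{10}\Big],\qquad k=\Big\lceil\frac{100a^2h}{q^2}\Big\rceil .$$
Then $1\le k\le h$ and $k\le200a^2h/q^2$. Form $J$ by choosing $k$ graders uniformly from each block. Form $I$ by choosing one of these $k$ uniformly from each block. The choices in different blocks are independent. The marginal law of $I$ does not depend on $a$.

Fix $J$, and let $\bar P$ be the average of $P_J^{I,a}$ over $I$. Its likelihood ratio against $P_J$ is
$$\prod_{\text{blocks }B}\ \frac1k\sum_{i\in J\cap B}\exp\Big(-a(\tilde y^{(i)}_j-y)-\frac{a^2}2\Big).$$
The second moment of this ratio under $P_J$ is
$$\Big(1+\frac{e^{a^2}-1}{k}\Big)^h\le e^{2a^2h/k}\le e^{q^2/50}\le1+\frac{q^2}{25}.$$
So the total variation distance between $\bar P$ and $P_J$ is at most $q/10$.

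Under $P_J$, the event $r\ge y$ has probability at least $q$. Given the inputs of $r$, the true score is normal with variance $1/\tau^*$, so its conditional density is at most $\sqrt{\tau^*/(2\pi)}$. It follows that
$$P_J\big(r-y\ge q/\sqrt{\tau^*}\big)\ge q-q/\sqrt{2\pi}\ge0.6\,q .$$
The same event has $\bar P$-probability at least $q/2$. At this profile, $\tau^*\le kh+1\le400a^2h^2/q^2$. Hence
$$E_{\bar P}(r-y)^+\ge\frac{q^2}{2\sqrt{\tau^*}}\ge\frac{q^3}{40ah}. \tag{16}$$

**Step 4: Integration over $a$.** For every choice of $I$,
$$\frac Rh\ge E_I\big((r-y)^+\big)^2=2\int_0^\infty E_I(r-y-a)^+\,da .$$
Average over $I$, and apply (14)–(16) for each $a$ in the range of Step 3. The error term in (15) tends to zero with $\varepsilon$, uniformly in $a$. Letting $\varepsilon\to0$ gives
$$\frac Rh\ge2\int_{q/(10\sqrt h)}^{q/10}\frac{q^3}{40ah}\,da=\frac{q^3\log h}{40h}.$$
This is the first bound.

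**Step 5: Removing the regrading rate.** Let $R'=\mathrm{SE}$, which we may assume is finite. At any profile, let $\hat y$ be the posterior mean of $y$. Then
$$\mathbb E(r-y)^2=1/\tau^*+\mathbb E(r-\hat y)^2 .$$
Thus $R'\ge1$, and by Markov's inequality $r\ge\hat y-2\sqrt{R'/\tau^*}$ with probability at least $3/4$.

Given the inputs of $r$, the event $y\le\hat y-2\sqrt{R'/\tau^*}$ has probability $\Phi(-2\sqrt{R'})$, where $\Phi$ is the standard normal distribution function. Using $\Phi(-x)\ge\Phi'(x+1)$ for $x\ge0$, we obtain
$$1-\mathrm{RR}\ge\tfrac34\,\Phi(-2\sqrt{R'})\ge e^{-6R'} .$$
The first bound now gives $\log h\le40R'e^{18R'}\le e^{22R'}$, which is the second bound. ∎
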